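# Optimal Generator Size for Pure Equilibrium in Generative Adversarial Nets (GANs)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a generator must be for the GAN game to have an $\epsilon$-approximate pure equilibrium on every target distribution. Against discriminators with $p$ parameters, Arora, Ge, Liang, Ma and Zhang (2017) proved that $\tilde O(p^2/\epsilon^2)$ parameters suffice, and left open whether the quadratic blowup is needed. For targets on $[0,1]^d$ with $d\le p$, we show that the optimal size is $\tilde\Theta(\sqrt{pd}/\epsilon)$ for the Wasserstein objective and $\tilde\Theta(\sqrt{pd/\epsilon})$ for the logarithmic objective. Both are at most nearly linear in $p$.

This saving requires depth. At constant depth the optimal sizes are $\tilde\Theta(pd/\epsilon^2)$ and $\tilde\Theta(pd/\epsilon)$. The bounds extend to general concave objectives and to all depths, and they match up to *constant* factors outside a narrow range of depths.

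## 1 Introduction

A GAN (Goodfellow et al., 2014) is a game between two nets. The *generator* turns Gaussian noise into points of $\mathbb R^d$, and the *discriminator* tries to tell these points from samples of a target distribution. Training returns one net for each player, so the relevant solution concept is a *pure* equilibrium. Exact pure equilibria can fail to exist (Farnia and Ozdaglar, 2020).

Arora et al. (2017, Theorem 4.3) showed that approximate ones exist for every target once the generator is large enough. If the discriminators have $p$ parameters, a generator with

$$O\!\left(\Delta^2p^2\log(LL'L_\phi\, p/\epsilon)/\epsilon^2\right) \tag{1}$$

parameters suffices. Here $\Delta$ bounds the objective and $L,L',L_\phi$ are Lipschitz constants. They posed the removal of the quadratic blowup as an open problem.

Later work bears on this problem without settling it. Yang, Li and Wang (2022) generate any distribution on $T$ points with $O(Td)$ parameters. Combined with the sampling argument of Arora et al., this replaces $p^2$ by $pd$ in (1), which is still quadratic when $d$ is comparable to $p$. Gidel et al. (2021) prove a limited-capacity minimax theorem for a broader family of games. Chen et al. (2022) construct generators that fool much larger discriminators, but for special targets and under a cryptographic assumption. We know of no earlier lower bound on the generator's size in terms of the discriminator's.

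### 1.1 Our Contributions

We show that the answer is governed by the number

$$N=\kappa\, p\, d\,\lambda^2 .$$

Here $\lambda$ is the logarithm in (1), and $\kappa$ is an explicit function of the objective and of $\epsilon$ (Section 3.1). It is of order $1/\epsilon^2$ for the Wasserstein objective and $1/\epsilon$ for the logarithmic one. Roughly speaking, $N$ is the number of bits about the target that the generator has to store.

The optimal size of a generator of depth $k$ is

$$\Theta\!\left(\sqrt N+\frac{N}{\lambda+k\log N}\right),$$

except that for $N^{0.49}<k<N^{1/2}$ we determine it only up to a factor $O(\log N)$. The upper bound is Theorem 3.1 and the lower bound is Theorem 4.1. Below this size the game may have no approximate pure equilibrium of *any* value (Corollary 4.1). When $\lambda=\Theta(\log p)$ the bounds read as follows.

| | Wasserstein objective | Logarithmic objective |
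|---|---|---|
| Arora et al. (2017) | $O(p^2\log p/\epsilon^2)$ | $O(p^2\log p/\epsilon^2)$ |
| Depth $2\le k\le p^{0.49}$ | $\Theta(pd\log p/(k\epsilon^2))$ | $\Theta(pd\log p/(k\epsilon))$ |
| Unrestricted depth | $\Theta(\sqrt{pd}\,\log p/\epsilon)$ | $\Theta(\sqrt{pd/\epsilon}\,\log p)$ |

So (1) is sharp, including its logarithm, for constant depth, the Wasserstein objective and $d=\Theta(p)$. More depth, a strongly concave objective and a smaller dimension each improve it.

## 2 Preliminaries

**Notations.** We write $[n]=\{0,\dots,n-1\}$, $\sigma(z)=\max\{z,0\}$ and $\mu(u)=\mathbb E_{x\sim\mu}u(x)$. The vector $\bar x$ is $x$ with every coordinate clipped to $[0,1]$. The base of $\log$ is 2.

**Generators and discriminators.** A *ReLU net* is a directed acyclic graph. Each hidden unit applies $\sigma$ to an affine function of its predecessors, and the output units are affine. The *size* is the number of weights and biases, and the *depth* is the length of the longest path. A generator $G$ receives independent standard Gaussians $h$, as many as it likes. Its output distribution is $\nu_G$.

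A *discriminator class* is a family $\{D_v:\mathbb R^d\to[0,1]\}$, with $v$ ranging over a subset of the unit ball of $\mathbb R^p$. It contains the constant $1/2$, and $D_v(x)$ is $L$-Lipschitz in $v$ and $L'$-Lipschitz in $x$. As in the proof of (1), this class stays fixed while the generator grows. We assume $d\le p$, which holds for any net that reads all its inputs.

**Objective functions.** The measuring function $\phi:[0,1]\to[-\Delta,\Delta]$ is concave, nondecreasing and $L_\phi$-Lipschitz. For a target $\mu$ the payoff is

$$F(G,D)=\mathbb E_{\mu}\,\phi(D(x))+\mathbb E_{\nu_G}\,\phi(1-D(x)).$$

We assume $\phi(1)>\phi(1/2)$, since otherwise no discriminator can beat the constant $1/2$. For $|s|\le 1/2$ put

$$\psi(s)=\phi(\tfrac12+s)-\phi(\tfrac12),\qquad \gamma(s)=-\psi(s)-\psi(-s),\qquad H=-\psi(-\tfrac12).$$

Then $\gamma\ge0$ and $|\psi|\le H\le\min\{2\Delta,L_\phi\}$. Throughout, $L,L',L_\phi\ge1$ and $0<\epsilon\le\min\{H,1/2\}$.

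**Winning and equilibrium.** The *advantage* of $D$ against a distribution $\nu$ is

$$\mathbb E_\mu\,\psi(D-\tfrac12)+\mathbb E_\nu\,\psi(\tfrac12-D).$$

For $\nu=\nu_G$ this equals $F(G,D)-2\phi(1/2)$. We say that $\nu$, or $G$, *$\epsilon$-wins* if every discriminator in the class has advantage at most $\epsilon$.

A pair $(G,D)$ is an *$\epsilon$-approximate pure equilibrium* with value $V$ if $F(G,D')\le V+\epsilon$ and $F(G',D)\ge V-\epsilon$ for all $D'$ and $G'$ in the two classes. The two notions agree up to a factor of two.

**Lemma 1.** *If $G$ $\epsilon$-wins, then $(G,1/2)$ is an $\epsilon$-approximate pure equilibrium with value $2\phi(1/2)$. Conversely, suppose the generator class can approximate every point mass, meaning $\inf_G\mathbb E\|G(h)-x\|=0$ for all $x$. Then the generator in any $\epsilon$-approximate pure equilibrium $2\epsilon$-wins.*

Arora et al. make the same point-mass assumption. Every ReLU architecture satisfies it through its output biases. All proofs are in Appendix A.

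## 3 Equilibrium with small generators

In this section $\lambda$ is any number with $\lambda\ge\log(LL'L_\phi p/\epsilon)$. The constants in Lemma 2 and Theorem 3.1 are universal.

### 3.1 The role of the objective

A discriminator that moves a distance $s$ from $1/2$ can exploit sampling noise of size about $|\psi(-s)|$. It also pays a penalty $\gamma(s)$ for the concavity of $\phi$. The following quantity weighs one against the other.

**Definition 1.** 
$$\kappa=\kappa_\phi(\epsilon)=\max_{0\le s\le 1/2}\ \frac{\psi(-s)^2}{\epsilon\,(\epsilon+\gamma(s))}.$$

Taking $s=1/2$ and using $\gamma(1/2)\le H$ gives the first inequality in

$$\frac{H}{2\epsilon}\le\kappa\le\frac{H^2}{\epsilon^2}\le\frac{4\Delta^2}{\epsilon^2}. \tag{2}$$

**Example 1.** For the Wasserstein objective $\phi(t)=t$ we have $\kappa=1/(4\epsilon^2)$. If instead $\gamma(s)=\Theta(s^\alpha)$ with $\alpha\ge2$, then $\kappa=\Theta(\epsilon^{-2+2/\alpha})$.

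**Example 2.** The logarithmic objective, in the bounded form used by Arora et al., is $\phi(t)=\ln(\delta+(1-\delta)t)$. Take $\delta\le1/2$ and put $y=2s(1-\delta)/(1+\delta)$. Then $\psi(-s)=\ln(1-y)$ and $\gamma(s)=-\ln(1-y^2)$, so $\psi(-s)^2/\gamma(s)=O(1+|\ln(1-y)|)$. With (2) this gives $\kappa=\Theta(\log(1/\delta)/\epsilon)$.

**Lemma 2.** *For every target and every integer $T\ge200\,\kappa p\lambda$, some empirical distribution of $T$ samples from the target $(\epsilon/2)$-wins.*

This replaces $\Delta^2/\epsilon^2$ by $\kappa$ in the mixture size of Arora et al. (Theorem 4.2). Paying for variance with curvature is a standard route to fast rates; see Liang, Rakhlin and Sridharan (2015). Puchkin et al. (2024) obtain fast rates for GAN estimation of smooth densities.

### 3.2 From the mixture to a single net

**Theorem 3.1.** *Let $N=\kappa pd\lambda^2$. In each case below there is a ReLU generator architecture, independent of the target, for which the game has an $\epsilon$-approximate pure equilibrium with value $2\phi(1/2)$.*

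*(a) For targets on $\mathbb R^d$: depth $2$ and size $O(N/\lambda)=O(\kappa pd\lambda)$.*

*(b) For targets on $[0,1]^d$ and any $k\ge2$: depth at most $k$ and size*

$$O\!\left(\sqrt N+\frac{N}{\lambda+k\log(2+N/k^2)}\right).$$

By (2) and $d\le p$, part (a) already recovers the bound (1). It applies the piecewise linear sampler of Yang, Li and Wang (2022) to Lemma 2.

For part (b), the points are rounded and grouped into pages. Each page is stored in a few long weights. The net picks a random page, decodes it, and outputs a random point from it. Decoding uses the bit extraction method of Bartlett, Maiorov and Meir (1998), in the block form of Bartlett et al. (2019). Paging follows the memorization construction of Vardi, Yehudai and Shamir (2022); see Yang and Yang (2026) for later width–depth tradeoffs. Our version outputs whole vectors without losing a logarithmic factor, as is needed to meet the lower bound.

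## 4 Nonexistence of equilibrium for smaller generators

Lower bounds for memorization do not directly apply here, because a winning generator need not reproduce any sample. It may output a continuous distribution far from the target, using arbitrary real weights and any latent dimension. We show that it must nevertheless store $\Omega(N)$ bits. Constants in this section depend only on $\phi$.

### 4.1 One neuron forces a quadratic blowup

We start with a simple case. Let $d=2n$. For $S\subseteq[n]$ and $j\in[n]$, let $u_{S,j}(x)$ be $\sum_{i\in S}\bar x_i+\bar x_{n+j}-1$, clipped to $[0,1]$. On the cube this is a single clipped neuron, so $p=O(d)$.

**Lemma 3.** *Let the discriminators be $\frac12+\theta u_{S,j}$ with $|\theta|\le\frac12$, and let $\epsilon$ be a small enough constant. For every $k$ there is a target on $\{0,1\}^d$ for which every $\epsilon$-winning ReLU generator of depth $k$ has size $\Omega(d^2/(k\log d))$.*

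Each data point consists of an address and a payload. A discriminator checks one payload coordinate over a set of addresses, and the generator must be ready for all coordinates at once.

### 4.2 The general lower bound

**Theorem 4.1.** *There are $c,C,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $1\le d\le p$ and $\log(p/\epsilon)\le\lambda\le p$, and put $N=\kappa pd\lambda^2$. There is a discriminator class on one ReLU architecture, of size at most $Cp$ and depth at most $C\lambda/\log(2p/\lambda)$, with $L,L'\le2^{C\lambda}$ and with these two properties.*

*(a) There is a target on $[0,1]^d$ such that, for every $k$, every $\epsilon$-winning ReLU generator of depth at most $k$ has size greater than*

$$c\left(\sqrt N+\frac{N}{\lambda+k\log N}\right).$$

*(b) Let $\{G_w\}$ be any generator class indexed by a subset of the unit ball of $\mathbb R^W$, with $\|G_w(h)-G_{w'}(h)\|\le L_G\|w-w'\|$ for all $h$, where $L_G\ge1$. If it contains an $\epsilon$-winner for every target on $[0,1]^d$, then $W\ge cN/(\lambda+\log L_G)$.*

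Part (b) covers all activations and architectures. It shows that substantially beating Theorem 3.1(a) requires $\log L_G\gg\lambda$. The high-precision weights in Theorem 3.1(b) are therefore unavoidable in this sense.

The address–payload encoding, and the idea of amplifying it by $1/\epsilon$ or $1/\epsilon^2$, come from the sketching lower bounds of Liberty et al. (2016). Three further steps are needed here.

1. We combine the two amplifications to obtain $\kappa$ for every $\phi$, although the advantage is not a metric.
2. We build discriminators of size $O(p)$ that handle $p\lambda$ addresses and $\lambda$ bits per coordinate.
3. We count real-weight generators through their output distributions, using the sign-pattern methods of Goldberg and Jerrum (1995) and Bartlett et al. (2019).

*Remark:* The lower bounds persist when the discriminator class is enlarged. If $\lambda=O(\log p)$, the hard discriminators have constant depth and polynomially bounded weights. One may then clip inputs and output to $[0,1]$ and let every weight vary over a polynomial range. The constants $L$ and $L'$ remain polynomial.

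### 4.3 The optimal size

Consider all discriminator classes with $p$ parameters and $\log(LL'L_\phi p/\epsilon)\le\lambda$, and all targets on $[0,1]^d$. Let $W^*$ be the least size of a ReLU generator architecture of depth at most $k$ for which all these games have an $\epsilon$-approximate pure equilibrium.

**Corollary 4.1.** *There is a constant $C'$ such that, for $\epsilon\le1/C'$, $C'd\le p$ and $C'\log(p/\epsilon)\le\lambda\le p$,*

$$W^*=\Theta\!\left(\sqrt N+\frac N{\lambda+k\log N}\right)$$

*whenever $2\le k\le N^{0.49}$ or $k\ge\sqrt N$. For the depths in between, $W^*$ is within a factor $O(\log N)$ of this expression.*

## 5 Conclusions

The quadratic blowup in the pure equilibrium theorem is necessary for shallow generators in high dimension, and depth removes it. The objective enters the optimal size only through $\kappa$, up to constants.

A logarithmic gap remains for depths just below $\sqrt N$. It corresponds to the gap in the VC-dimension bounds of Bartlett et al. (2019) for very narrow nets. Our results concern existence for worst-case targets. They do not show that training finds these equilibria, and our constructions are not convolutional.

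## A Omitted Proofs

### A.1 Proof for Section 2

**Proof of Lemma 1.** The first claim holds because $F(G',1/2)=2\phi(1/2)$ for every $G'$.

For the second, let $(G,D)$ be an $\epsilon$-approximate pure equilibrium with value $V$. Point masses can be approximated and $\phi(1-D)$ is Lipschitz, so

$$V-\epsilon\le\mathbb E_\mu\phi(D)+\inf_x\phi(1-D(x))\le\mathbb E_\mu[\phi(D)+\phi(1-D)]\le2\phi(\tfrac12).$$

Hence $F(G,D')\le V+\epsilon\le2\phi(1/2)+2\epsilon$ for all $D'$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** Since $|\psi(s)|\le|\psi(-|s|)|$ and $\gamma$ is even, Definition 1 gives

$$\psi(s)^2\le\kappa\epsilon(\epsilon+\gamma(s))\qquad\text{for all }|s|\le\tfrac12.$$

Draw $x_1,\dots,x_T$ independently from $\mu$. Fix $v$ and put

$$f=D_v-\tfrac12,\qquad X_i=\psi(-f(x_i)),\qquad \Gamma=\mathbb E_\mu\gamma(f).$$

The advantage of $D_v$ against the empirical distribution is $\frac1T\sum_iX_i-\mathbb EX_1-\Gamma$.

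Let $t=\Gamma+\epsilon/4$. Then $\mathbb EX_1^2\le\kappa\epsilon(\epsilon+\Gamma)\le4\kappa\epsilon t$. Also $|X_i-\mathbb EX_i|\le2H\le4\kappa\epsilon$ by (2). By Bernstein's inequality, the advantage exceeds $\epsilon/4$ with probability at most

$$\exp\!\left(-\frac{Tt^2}{8\kappa\epsilon t+\frac83\kappa\epsilon t}\right)\le\exp\!\left(-\frac{T}{44\kappa}\right).$$

The parameter set contains an $\epsilon/(8LL_\phi)$-net of cardinality at most $(1+16LL_\phi/\epsilon)^p\le2^{6p\lambda}$. Since $200/44>6\ln2$, some sample gives advantage at most $\epsilon/4$ on the whole net. The advantage is $2LL_\phi$-Lipschitz in $v$, so it is at most $\epsilon/2$ everywhere. ∎

The constructions use three building blocks.

**Tables.** Let $f:\mathbb R\to\mathbb R^w$ be continuous and piecewise linear, with breakpoints $z_1<\dots<z_n$, and constant outside $[z_1,z_n]$. Then

$$f(z)=f(z_1)+\sum_ia_i\,\sigma(z-z_i),$$

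where $a_i$ is the change of slope at $z_i$. This is a net of depth 2 and size $O(nw)$. In particular, any map $[n]\to\mathbb R^w$ can be computed in this size. Nonnegative outputs can be held in hidden units, so such tables can be composed.

**Samplers.** Let $\nu$ have $T$ atoms $x_i\in\mathbb R^w$, and let $0<\delta<1$. Choose disjoint compact intervals of Gaussian mass $(1-\delta)\nu(\{x_i\})$, and a table equal to $x_i$ on the $i$th interval. This net has depth 2 and size $O(Tw)$. On a Gaussian input it produces $(1-\delta)\nu+\delta\nu'$ for some $\nu'$. Replacing $\nu$ by such a mixture changes any advantage by at most $2H\delta$.

**Decoders.** The next net folds its input, in the manner of Telgarsky (2016). Folding keeps its Lipschitz constant small, which matters when it is reused inside the discriminator.

**Lemma 4.** *For integers $q,r\ge1$ there is a ReLU net $U:\mathbb R\to[0,1]^{qr}$, of depth $2r$ and size $O(qr2^q)$, that maps $[2^{qr}]$ bijectively onto $\{0,1\}^{qr}$. Each output is 1-Lipschitz, and is constant on each side outside $[0,2^{qr}-1]$. All weights and biases are integers of magnitude at most $2^{qr}$.*

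*Proof.* Let $Z=2^{q(r-1)}$. Write $z\in[2^{qr}]$ as $z=iZ+j$ with $i\in[2^q]$ and $j\in[Z]$. Put $z'=j$ if $i$ is even, and $z'=Z-1-j$ if $i$ is odd.

The map $z\mapsto(\text{bits of }i,\ z')$ is a bijection onto $\{0,1\}^q\times[Z]$. It is affine on each run of fixed $i$, and each coordinate changes by at most 1 when $z$ increases by 1. Its linear interpolation, extended by constants, is therefore a table with at most $2^{q+1}$ integer breakpoints and with slopes in $\{0,\pm1\}$. This table has size $O(q2^q)$.

If $r=1$, discard $z'$. Otherwise feed $z'$ to the net for $r-1$. ∎

We write $U^{-1}$ for the inverse of this bijection.

**Proof of Theorem 3.1.** By Lemma 1 it suffices to construct an $\epsilon$-winner. Let $T_0=\lceil200\kappa p\lambda\rceil$.

(a) Apply a sampler with $\delta=\epsilon/(4H)$ to the distribution of Lemma 2 with $T=T_0$. Its size is $O(T_0d)=O(N/\lambda)$.

(b) By (2), $N\le2^{O(\lambda)}$. So for $k<8$ the claim follows from (a). Assume $k\ge8$, and put

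$$b=\lceil\lambda\rceil+2,\qquad J=db.$$

Then $T_0J=O(N)$. Also $J=O(\sqrt N)$, because $d\le p$ and $\kappa\ge1/2$.

For integers $q,r\ge1$ chosen below, let $n=\lceil qr/J\rceil$ and $P=\lceil T_0/n\rceil$. Take $Pn$ points from Lemma 2 and round their coordinates to $\{0,2^{-b},\dots,1-2^{-b}\}$. Rounding changes each advantage by at most $L_\phi L'\sqrt d\,2^{-b}\le\epsilon/4$.

Arrange the points in $P$ pages of $n$ points. A page has $nJ$ bits, where $qr\le nJ<qr+J$. Pad it and cut it into

$$w=\lceil nJ/(qr)\rceil\le2nJ/(qr)$$

words of $qr$ bits. The generator has four stages.

1. Two samplers with $\delta=\epsilon/(16H)$, on independent Gaussians, choose a uniform page $\pi\in[P]$ and a uniform position $\iota\in[n]$. This takes depth 2 and size $O(P+n)$.
2. A table maps $\pi$ to the $w$ integers obtained by applying $U^{-1}$ to the words of that page. This takes depth 2 and size $O(Pw)$.
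3. Next, $w$ copies of $U$ recover all bits of the page. This takes depth $2r$ and size $O(wqr2^q)$.
4. For each bit $y$ of the $i$th point on the page, a unit computes $\sigma(y-\sigma(\iota-i)-\sigma(i-\iota))$. This equals $y$ if $\iota=i$, and $0$ otherwise. Each output coordinate sums its units with weights $2^{-1},\dots,2^{-b}$. The inner units sit in layer 3, so this stage adds depth 2 and size $O(nJ)$.

With probability at least $1-\epsilon/(8H)$, both Gaussians land in the samplers' intervals. Conditioned on this event, the output is uniform on the rounded points. So every advantage is at most $\epsilon/2+\epsilon/4+\epsilon/4=\epsilon$.

The depth is $2r+6$. Since $Pw\le2T_0J/(qr)+w$ and $wqr\le2(qr+J)$, the size is

$$O\!\left(\frac N{qr}+(qr+J)2^q\right). \tag{3}$$

Now choose

$$r=\min\{\lfloor(k-6)/2\rfloor,\lceil\sqrt N\rceil\},\qquad x=\lceil\sqrt N\rceil/r\ge1,\qquad q=1+\lfloor\tfrac13\log x\rfloor.$$

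Then $qr+J=O(q\sqrt N)$ and $q^22^q=O(x)$. The second term of (3) is therefore $O(x\sqrt N/q)=O(N/(qr))$.

If $r=\lceil\sqrt N\rceil$, the size is $O(\sqrt N)$. Otherwise $r=\Theta(k)$ and $q=\Omega(\log(2+N/k^2))$. In both cases the size is

$$O\!\left(\sqrt N+\frac N{k\log(2+N/k^2)}\right).$$

The smaller of this net and the net from (a) has the claimed size. ∎

### A.3 Proofs for Section 4

We use two standard facts.

* **Gilbert–Varshamov bound.** The cube $\{0,1\}^n$ contains at least $e^{n/8}$ strings with pairwise Hamming distance at least $n/4$.
* **Warren's bound** (in the form of Bartlett, Maiorov and Meir, 1998, Lemma 1). Let $P_1,\dots,P_Q$ be polynomials of degree at most $k\ge1$ in $W\le Q$ real variables. The vector $(\mathbf 1[P_i>0])_i$ takes at most $2(2eQk/W)^W$ values.

Call $u:\mathbb R^d\to[0,1]$ a *$\Lambda$-test* if $|u(x)-u(x')|\le\Lambda\|\bar x-\bar x'\|_\infty$. Two generators are *$(\Lambda,\eta)$-separated* if $|\nu_G(u)-\nu_{G'}(u)|>\eta$ for some $\Lambda$-test $u$. We will find many targets whose winners are pairwise separated, and show that few small generators can be pairwise separated.

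For $0<s\le1/2$ write

$$a=\psi(s),\qquad \rho=\frac{-\psi(-s)}{a}=1+\frac{\gamma(s)}a,\qquad\rho_0=\frac H{\psi(1/2)}.$$

Concavity gives $\psi(s)\ge2s\psi(1/2)>0$ and $-\psi(-s)\le2sH$. Hence $1\le\rho\le\rho_0$.

**Lemma 5.** *Let $u$ take values in $[0,1]$, and suppose the class contains $\frac12\pm su$. Let $\nu$ and $\nu'$ $\epsilon$-win for the targets $\mu$ and $\mu'$ respectively. If*

$$\mu(u)-\rho^2\mu'(u)>3\rho\epsilon/a, \tag{4}$$

*then $\nu(u)-\nu'(u)>\epsilon/H$.*

*Proof.* By concavity, $\psi(su)\ge au$ and $\psi(-su)\ge-\rho au$. Playing $\frac12+su$ against $\nu$ and $\frac12-su$ against $\nu'$ gives

$$\mu(u)-\rho\,\nu(u)\le\epsilon/a,\qquad\nu'(u)-\rho\,\mu'(u)\le\epsilon/a.$$

Therefore

$$\nu(u)-\nu'(u)\ge\frac{\mu(u)-\rho^2\mu'(u)}\rho-\frac{2\epsilon}a>\frac\epsilon a\ge\frac\epsilon H.\qquad∎$$

**Lemma 6.** *Suppose $K\ge2$ generators are pairwise $(\Lambda,\eta)$-separated, where $\Lambda\ge1$ and $0<\eta\le1$. Let $M=\lceil4\ln K/\eta\rceil$.*

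*(i) If they are ReLU nets of size at most $W$ and depth at most $k$, possibly with different architectures, then*

$$\log K=O\!\left(W\log(2\Lambda/\eta)+W\min\{k\log(MW),\ W+\log M\}\right).$$

*(ii) If they belong to a class as in Theorem 4.1(b), then $K\le(1+2\Lambda L_G/\eta)^W$.*

*Proof.* For (ii), the parameter vectors are at pairwise distance more than $\eta/(\Lambda L_G)$. Comparing volumes gives the bound.

For (i), we may assume $k\le W$. Each net reads at most $W$ Gaussians, so we can run all of them on the same $h\sim\mathcal N(0,I_W)$. Let $\tau=\eta/(2\Lambda)$. For each pair of generators, separation gives

$$\eta<\Lambda\tau+\Pr_h\left[\|\overline{G(h)}-\overline{G'(h)}\|_\infty>\tau\right],$$

so this probability exceeds $\eta/2$. Since $\binom K2e^{-M\eta/2}<1$, there are inputs $h_1,\dots,h_M$ such that the event occurs for every pair at some $h_i$.

Let $\Theta$ be the set of multiples of $\tau$ in $[0,1]$, and let $R=|\Theta|\le1+1/\tau$. If two clipped values differ by more than $\tau$, a point of $\Theta$ lies strictly between them. It then also lies strictly between the unclipped values. So the $K$ generators have distinct patterns

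$$\big(\mathbf 1[G(h_i)_j>\theta]\big)_{i\le M,\ j\in[d],\ \theta\in\Theta}.$$

There are $2^{O(W\log 2W)}$ architectures, a factor absorbed by the claimed bound. Fix one, and regard its weights and biases as $W$ variables. It has at most $W$ units, including the outputs. Once the on/off states of the earlier units on input $h_i$ are fixed, the value entering a unit is a polynomial of degree at most $k$ in these variables. We count patterns in two ways, padding lists of polynomials as needed.

First, proceed layer by layer. Given the states of all earlier layers on all $M$ inputs, a hidden layer contributes at most $MW$ polynomials. By Warren's bound it has at most $2(2eMk)^W$ joint states. Given all hidden states, the output comparisons have at most $2(2eMRk)^W$ outcomes. The logarithm of the product is $O(Wk\log(MW)+W\log R)$.

Second, list these polynomials for every $h_i$ and for each of the at most $2^W$ assignments of states to the units. The list has at most $MWR2^W$ entries. Its signs determine the true states, one layer after another, and then determine the pattern. By Warren's bound, the logarithm of the number of patterns is $O(W(W+\log M+\log R))$. ∎

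**Proof of Lemma 3.** Take $\epsilon=\psi(1/2)/(25\rho_0)$, or any smaller constant. Choose at least $e^{n^2/8}$ binary $n\times n$ matrices at pairwise distance at least $n^2/4$. For each such $Y$, let $\mu_Y$ be uniform on the points $(e_i,Y_i)$. Here $e_i$ is a standard basis vector and $Y_i$ is row $i$.

Two of these matrices differ in at least $n/4$ entries of some column $j$. Name them $Y,Y'$ so that

$$S=\{i:Y_{ij}=1,\ Y'_{ij}=0\}$$

has at least $n/8$ elements. Then $\mu_Y(u_{S,j})\ge1/8$ and $\mu_{Y'}(u_{S,j})=0$. So (4) holds with $s=1/2$, and winners for different targets are $(n+1,\epsilon/H)$-separated.

If every target has a winner of depth $k$ and size at most $W\le d^2$, Lemma 6(i) gives $n^2=O(Wk\log d)$. ∎

For Theorem 4.1 we also need a small family of signs that satisfies a Khintchine inequality. It comes from the usual construction of limited independence (Alon, Babai and Itai, 1986) and the fourth moment method (Berger, 1997).

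**Lemma 7.** *Let $m\ge1$ and $n=\lceil\log 2m\rceil$. There are vectors $\chi_l\in\{0,1\}^{2n}$, for $l\in[m]$, such that for every $y\in\mathbb R^m$ and uniform $t\in\{0,1\}^{2n}$,*

$$\mathbb E_t\Big|\sum_l(-1)^{\langle t,\chi_l\rangle}y_l\Big|\ge\frac{\|y\|_1}{\sqrt{3m}}.$$

*Proof.* Take $\chi_l=(z_l,z_l^3)$ for distinct $z_l\in\mathbb F_{2^n}$. In characteristic 2,

$$z^3+z'^3=(z+z')^3+zz'(z+z').$$

So the sum of two distinct $\chi_l$ determines both $z+z'$ and $zz'$, and hence the pair. It follows that four of the vectors sum to zero only if they are equal in pairs.

Let $X$ be the sum in the statement. Then $\mathbb EX^2=\|y\|_2^2$ and $\mathbb EX^4\le3\|y\|_2^4$. For $y\neq0$, Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}\ge\frac{\|y\|_1}{\sqrt{3m}}.\qquad∎$$

**Proof of Theorem 4.1.** We take $\epsilon_0\le 1/4$ small enough in terms of $\phi$. By (2), $N$ is then large, $H/\epsilon\le2N$, $\log N=O(\lambda)$ and $\lambda=O(\sqrt N)$.

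*Step 1: splitting $\kappa$ into two factors.* We choose an amplitude $s$ and integers $B,m\ge1$ with $Bm=\Theta(\kappa)$. Start with an $s>0$ that attains the maximum in Definition 1, and put $\xi=a/(\epsilon+\gamma(s))$. Then

$$\kappa=\rho^2\xi^2\,\frac{\epsilon+\gamma(s)}{\epsilon}=\frac{\rho^2\xi a}\epsilon.$$

* **Case I: $\xi\ge40\rho_0$.** Keep $s$. Set $B=\lfloor(\epsilon+\gamma(s))/\epsilon\rfloor$ and $m=\lfloor(\xi/(40\rho_0))^2\rfloor$. The first expression for $\kappa$ gives $Bm=\Theta(\kappa)$.
* **Case II: $\xi<40\rho_0$.** The second expression and (2) give $\kappa=\Theta(1/\epsilon)$. Reset $s=1/2$, so that $a=\psi(1/2)$ and $\rho=\rho_0$. Set $m=1$ and $B=\lfloor a/(13\rho_0\epsilon)\rfloor$.

*Step 2: the targets.* For a constant $C_0$ chosen below, let

$$q=\lceil\log(2p/\lambda)\rceil,\qquad r=2\lceil C_0\lambda/q\rceil,\qquad b=qr.$$

Since $1\le q\le\lambda$, the even integer $b$ satisfies $2C_0\lambda\le b\le(2C_0+2)\lambda$. Let $U$ be the decoder of Lemma 4. Its size is $O(b2^q)=O(p)$.

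An *address* is a tuple

$$\alpha=(\beta,i,i',l)\in\mathcal A=[B]\times[p]\times[b]\times[m].$$

Its *header* consists of the binary expansions of $\beta,i,i'$, followed by the vector $\chi_l$ of Lemma 7. Since $Bm=O(\epsilon^{-2})$, the header has length $O(\lambda)+\log b$, with an implied constant independent of $C_0$. Choose $C_0$ so that this is at most $b/2$, and pad the header to length $b/2$.

Let $Y$ be a binary array indexed by $\mathcal A\times[d]\times[b/2]$. Define points $x_\alpha^Y\in[0,1]^d$ by

$$(x^Y_\alpha)_j=2^{-b}\,U^{-1}\big(\text{header}(\alpha),\ Y_{\alpha,j,\cdot}\big).$$

Let $\mu_Y$ be uniform on these points. The array has

$$N'=Bpbm\cdot d\cdot b/2=\Theta(N)$$

entries. Fix a set $\mathcal C$ of at least $e^{N'/8}$ arrays at pairwise distance at least $N'/4$.

*Step 3: the discriminators.* A test is specified by a block $\beta_0\in[B]$, a coordinate $j\in[d]$, a position $g\in[b/2]$, a mask $t$ as in Lemma 7, and a matrix $S\in\{0,1\}^{[p]\times[b]}$. We construct $u$ so that, for all $Y$ and $\alpha$,

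$$u(x^Y_\alpha)=\mathbf 1[\beta=\beta_0]\cdot\Big(\big(Y_{\alpha,j,g}+S_{ii'}+\langle t,\chi_l\rangle\big)\bmod2\Big). \tag{5}$$

The net performs the following stages.

1. Compute $\omega=U(\sigma(2^bx_j))$. All $d$ input edges are present, and all but one have weight zero.
2. Compute the four linear forms in $\omega$ that, at $x^Y_\alpha$, equal $\beta$, $i$, $i'$ and the integer $Y_{\alpha,j,g}+\langle t,\chi_l\rangle$. Their coefficients are nonnegative integers.
3. Map $i$ to $U^{-1}(S_{i,\cdot})$ by a table of size $O(p)$. Apply a second copy of $U$ to obtain the row $\omega'=S_{i,\cdot}$.
4. Select $S_{ii'}=\sum_{n\in[b]}\sigma(\omega'_n-|i'-n|)$, where $|z|=\sigma(z)+\sigma(-z)$.
5. Add this bit to the last form of stage 2. Take the parity $y$ of the sum by a table with $O(b)$ breakpoints and values in $[0,1]$.
6. Output $u=\sigma(y-|\beta-\beta_0|)$.

This gives (5), and $u\in[0,1]$ on all of $\mathbb R^d$. All tests share one architecture. Its size is $O(d+p+b2^q)=O(p)$, and its depth is $4r+O(1)=O(\lambda/\log(2p/\lambda))$.

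Each of the six stages is $2^{O(\lambda)}$-Lipschitz in the maximum norm, and the first depends only on $\bar x$. So $u$ is a $\Lambda$-test with $\Lambda=2^{O(\lambda)}$.

The discriminator class consists of all $\frac12+\theta u$ with $|\theta|\le\frac12$. Thus we can take $L'=\Lambda$. Apart from $\theta$ and the fixed output bias, all parameters are integers of magnitude $2^{O(\lambda)}$. Two parameter vectors therefore either are at distance at least 1 or differ only in $\theta$. In both cases the outputs differ by at most the distance between the vectors. Rescaling the parameters into the unit ball gives $L=2^{O(\lambda)}$.

*Step 4: separation.* Let $Y\ne Y'$ be in $\mathcal C$. Fixing $(\beta_0,j,g)$ selects a slice of $pbm$ entries, indexed by $(i,i',l)$. On some slice the two arrays differ in at least $pbm/4$ entries. Let $E_{ii'l}\in\{0,\pm1\}$ be the difference $Y-Y'$ on that slice.

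In Case I, (5) gives

$$\mu_Y(u)-\mu_{Y'}(u)=\frac1{Bpbm}\sum_{i,i'}(-1)^{S_{ii'}}\sum_l(-1)^{\langle t,\chi_l\rangle}E_{ii'l}.$$

Apply Lemma 7 to each $(i,i')$ and add the results. This yields a mask $t$ for which the absolute values of the inner sums total at least $pbm/(4\sqrt{3m})$. Choose $S$ to match their signs. Then

$$\mu_Y(u)-\mu_{Y'}(u)\ge\frac1{4B\sqrt{3m}}>\frac{5\rho_0}{\xi B}.$$

We also have $\mu_{Y'}(u)\le1/B$, $\rho-1=\gamma(s)/a\le1/\xi$ and $\epsilon/a\le1/(\xi B)$. Hence

$$(\rho^2-1)\mu_{Y'}(u)+\frac{3\rho\epsilon}a\le\frac{2\rho_0}{\xi B}+\frac{3\rho_0}{\xi B}.$$

Together the last two displays give (4).

In Case II, take $t=0$ and let $S$ be the slice of $Y'$. Then $\mu_{Y'}(u)=0$ and $\mu_Y(u)\ge1/(4B)>3\rho\epsilon/a$. Again (4) holds.

By Lemma 5, $\epsilon$-winners for different members of $\mathcal C$ are $(\Lambda,\epsilon/H)$-separated.

*Step 5: counting.* For (b), Lemma 6(ii) gives

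$$N'/8\le W\ln(1+2\Lambda L_GH/\epsilon)=O\big(W(\lambda+\log L_G)\big).$$

For (a), let $W_k$ be the bound in the statement. For small $c$ we have $W_k\le N$. Let $K_k$ be the number of $Y\in\mathcal C$ for which $\mu_Y$ has an $\epsilon$-winner of depth at most $k$ and size at most $W_k$.

Suppose $K_k\ge2$, and apply Lemma 6(i). Since $K_k\le2^{N'}$ and $H/\epsilon\le2N$, we have $M=O(N^2)$. Therefore

$$\log K_k=O\big(W_k\cdot\min\{\lambda+k\log N,\ \lambda+W_k\}\big).$$

Either $W_k\le2cN/(\lambda+k\log N)$ or $W_k\le2c\sqrt N$. In both cases the right side is $O(cN)$, using $\lambda=O(\sqrt N)$ in the second. So for a small enough constant $c$, we have $K_k\le e^{N'/16}$ for every $k$.

Only $k\le N$ needs to be considered, since depth is at most size and $W_k$ decreases in $k$. For large $N$,

$$\sum_{k\le N}K_k\le Ne^{N'/16}<e^{N'/8}\le|\mathcal C|.$$

Some $Y\in\mathcal C$ is therefore counted by no $K_k$, and $\mu_Y$ is the required target. ∎

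**Proof of Corollary 4.1.** The upper bound is Theorem 3.1(b). For $k\le N^{0.49}$ we have $\log(2+N/k^2)=\Omega(\log N)$, and for $k\ge\sqrt N$ the bound is $O(\sqrt N)$. At the other depths, $\log(2+N/k^2)\ge1$ shows that the loss is at most a factor $O(\log N)$.

For the lower bound, let $C\ge1$ be the constant of Theorem 4.1. Apply part (a) of that theorem with $\lfloor p/C\rfloor$, $\lambda/(4C)$ and $2\epsilon$ in place of $p$, $\lambda$ and $\epsilon$. For $C'$ large enough its hypotheses hold. The resulting class has at most $p$ parameters and satisfies $\log(LL'L_\phi p/\epsilon)\le\lambda$. Since $\kappa_\phi(\epsilon)/4\le\kappa_\phi(2\epsilon)\le\kappa_\phi(\epsilon)$, these substitutions change $N$ by only a constant factor.

An architecture smaller than the resulting bound contains no $2\epsilon$-winner for the hard target. By Lemma 1, its game has no $\epsilon$-approximate pure equilibrium. ∎
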